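# Exact Exploration Thresholds for Semi-Gradient Kernel Q-Learning in Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Q-learning in a reproducing kernel Hilbert space, where the agent explores with probability $\rho$ and otherwise acts greedily. Koppel, Tolstaya, Stump and Ribeiro observed that the semi-gradient form of their KQ-Learning method converges in experiments, and left its analysis open. We determine when such a guarantee is possible. With $m\ge2$ actions and discount $\gamma$, the unregularized method converges for every irreducible finite problem and every universal kernel if and only if $\gamma^2\le\rho/m$. Above this threshold, for every $\rho<1$, we construct a problem on which it oscillates forever. The example uses the Gaussian kernel and the zero initialization, has no approximation error, and has the optimal action-value function as its only equilibrium. We also prove that the regularized iterates are bounded on every problem if and only if $\gamma^2\le1-\rho+\rho/m$. With continuous actions, no positive discount guarantees convergence. Boundedness is then guaranteed exactly when $\rho\le1-\gamma^2$, and residual-gradient steps on exploratory actions do not improve this threshold.

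## I. Introduction

Q-learning solves a Markov Decision Problem (MDP) by correcting one entry of a table at a time, and it converges for every discount provided each entry is visited often enough [2], [3]. In large spaces, each correction must also be shared with nearby state-action pairs. Koppel, Tolstaya, Stump and Ribeiro [1] share it through a universal kernel and compress the resulting expansion to control memory.

The analysis in [1] concerns a stochastic quasi-gradient method. Its best experiments, however, use a semi-gradient update or a hybrid of the two updates, with $\rho$-greedy actions. The remark closing Section IV of [1] reports steady convergence of the semi-gradient update and asks whether it is linked to stochastic fixed point methods. There are good reasons to hope so. A universal kernel removes approximation error, and greedy sampling keeps the data close to the policy being evaluated.

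Known counterexamples each lack one of these ingredients. Baird's example [4] has no approximation error, but its sampling policy is fixed. Under greedy sampling, one may see chattering [9], suboptimal attractors [10], several solutions of the projected Bellman equation even when $Q^*$ is representable [11], and cycles under coarse aggregation [12]. These examples use a restricted function class. When every function is representable, there are no false fixed points to exploit.

On the positive side, Melo, Meyn and Ribeiro [6] prove convergence for a fixed sampling policy whose feature covariance dominates that of the greedy actions. Meyn [7] proves boundedness for a smoothed greedy policy with exploration rate of order $(1-\gamma)^2$. Liu, Xie and Zhang [8] give mean-square bounds for sufficiently small exploration. All of these are sufficient conditions.

Our main result is that generalization alone can sustain an oscillation, and that it can do so as soon as $\gamma^2$ exceeds the probability of trying a given non-greedy action (Theorem 2). Together with a divergent example (Theorem 3) and matching guarantees (Theorem 1), this gives the following worst-case picture for the semi-gradient method.

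| Discount | Behavior with a universal kernel |
|---|---|
| $\gamma^2\le\rho/m$ | converges to $Q^*$, up to regularization bias |
| $\rho/m<\gamma^2\le1-\rho+\rho/m$ | bounded when regularized, but may oscillate forever |
| $\gamma^2>1-\rho+\rho/m$ | may diverge despite regularization |

## II. Markov Decision Processes

An MDP has compact state and action sets $\mathcal S,\mathcal A$, a transition law $P(\cdot\mid s,a)$, a reward $r(s,a,s')$ and a discount $\gamma\in(0,1)$. Write $x=(s,a)$ and $V_Q(s)=\max_aQ(s,a)$. The optimal action-value function $Q^*$ is the fixed point of
$$(\mathscr BQ)(x)=\mathbb E[r(x,s')+\gamma V_Q(s')\mid x],$$
which is a $\gamma$-contraction in the supremum norm $|\cdot|_\infty$.

**Reproducing Kernel Hilbert Spaces.** Estimates belong to the space $\mathcal H$ of a continuous kernel $\kappa$, with norm $\|\cdot\|$. All our examples use the Gaussian kernel $\kappa(x,x')=e^{-|x-x'|^2/2}$. On a finite set, a kernel is universal exactly when its Gram matrix is nonsingular, and then $\mathcal H$ contains every function.

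## III. Semi-Gradient and Hybrid Methods

**$\rho$-Greedy Actions.** The agent follows one trajectory. At time $t$ it selects a maximizer of $Q_t(s_t,\cdot)$, breaking ties arbitrarily, and tosses an independent coin. With probability $1-\rho$ we have $c_t=1$, and it executes that maximizer. Otherwise $c_t=0$, and it executes a uniformly random action. Set
$$q=\rho/m,\qquad p=1-\rho+q,$$
where $m=|\mathcal A|$, and $q=0$ for continuous actions. The selected maximizer is thus executed with probability $p$.

**Updates.** Let $x_t'=(s_{t+1},a_t')$, where $a_t'$ maximizes $Q_t(s_{t+1},\cdot)$. With $\delta_t=r(x_t,s_{t+1})+\gamma Q_t(x_t')-Q_t(x_t)$, the update is
$$Q_{t+1}=(1-\alpha_t\lambda)Q_t+\alpha_t\delta_t\big[\kappa(x_t,\cdot)-\theta(1-c_t)\gamma\,\kappa(x_t',\cdot)\big]+\varepsilon_t.\tag{1}$$
Here $\lambda\in[0,1]$ is the regularizer and $\varepsilon_t$ is the compression error. The choice $\theta=0$ is the *semi-gradient method* (Algorithm 3 of [1]), and $\theta=1$ is the *hybrid method*. We set the averaging rate $\beta$ of [1] to one, as in all its experiments, and use no replay buffer.

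## IV. Convergence Analysis

The first two assumptions hold throughout.

**Assumption 1.** Rewards are bounded and $\kappa(x,x)\le1$.

**Assumption 2.** The step-sizes are $\alpha_t=(t+t_0)^{-\mu}$ with $\mu\in(1/2,1]$ and $t_0\ge1$. The compression errors are non-anticipating and satisfy $\|\varepsilon_t\|\le C_0\alpha_t^2$.

**Assumption 3.** The sets $\mathcal S,\mathcal A$ are finite, the uniform policy gives an irreducible chain, and the Gram matrix is nonsingular.

Assumption 2 is the compression budget of [1], and it allows $\varepsilon_t=0$. Below, *with high probability* means with probability tending to one as $t_0\to\infty$.

**Theorem 1.** *Let $Q_0\in\mathcal H$ be arbitrary.*

*(i) If $\gamma^2\le q$ and Assumption 3 holds, the semi-gradient method satisfies $\limsup_t\mathbb E\|Q_t-Q^*\|^2\le C\lambda$, with $C$ independent of $\lambda$.*

*(ii) If $\gamma^2\le p$ and $\lambda>0$, both methods satisfy $\sup_t\mathbb E\|Q_t\|^2<\infty$.*

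See Appendix B.

Both parts use the on-policy energy argument of Tsitsiklis and Van Roy [5], and part (i) adapts the condition of [6] to a changing policy. A similar comparison with $\gamma^2$ appears for emphatic policy evaluation in [16]. Part (ii) needs neither finite spaces nor mixing. We now show that neither condition can be weakened.

**Theorem 2.** *Let $m\ge2$, $\rho\in(0,1)$ and $\gamma^2>q$. There are constants $c,\lambda_0>0$ and an MDP satisfying Assumption 3, with $\mathcal S\subset\mathbb R^3$, $\mathcal A\subset\mathbb R$, the Gaussian kernel, and rewards bounded by an absolute constant, with the following property. For every $\lambda\in[0,\lambda_0]$, the semi-gradient method started at $Q_0=0$ satisfies, with high probability:*

*(i) the iterates are bounded, and $|Q_t-Q^*|_\infty\ge c$ for all $t$;*

*(ii) $\limsup_tQ_t(x)-\liminf_tQ_t(x)\ge1$ at some pair $x$;*

*(iii) at some state, the greedy action is suboptimal for infinitely many $t$.*

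See Appendix C.

When $\lambda=0$, the mean update is the Gram matrix applied to a positively weighted Bellman residual. It therefore vanishes only at $Q^*$, and the example must keep the iterates moving.

The example has three values that interact through the kernel. The second is linked to the first by a ladder of $n$ decisions. When the first is underestimated, the agent declines every rung, which shifts the target of the second by order $\gamma^n$. That shift supplies energy of order $\gamma^{2n}$, while the visits that would correct the underestimate have frequency $q^n$. The other states let the greedy policy measure the three values and schedule their updates, which turns the surplus energy into rotation.

**Theorem 3.** *Let $m\ge2$ and $\gamma^2>p$. There are $\lambda_0>0$, an initial function $Q_0$, and an MDP satisfying Assumption 3, with $\mathcal S,\mathcal A\subset\mathbb R$, the Gaussian kernel and zero rewards, with the following property. For every $\lambda\in[0,\lambda_0]$, the semi-gradient method has $\|Q_t\|\to\infty$ with high probability. The same holds for the hybrid method if also $\gamma q<p^{3/2}$.*

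See Appendix D.

When $\rho=1$ we have $p=q$, so Theorem 3 covers the case omitted from Theorem 2. The extra condition for the hybrid method holds whenever $\rho\le1/2$, and for every $\rho<1$ once $m$ is large.

## V. Practical Considerations

The examples extend to the continuous setting of [1].

**Corollary 1.** *Let $\gamma,\rho\in(0,1)$. Consider MDPs with transition densities whose state and action sets are finite unions of closed balls, together with the Gaussian kernel. For some such MDP and some $\lambda>0$, the semi-gradient method started at zero fails to converge with high probability. If $\rho>1-\gamma^2$, each of the two methods diverges with high probability for some such MDP, some $Q_0$ and some $\lambda>0$.*

See Appendix E.

The experiments of [1] reduce exploration to $\rho=0.1$. At this rate, boundedness is guaranteed for continuous actions exactly when $\gamma\le\sqrt{0.9}\approx0.949$. At $\gamma=0.99$ it requires $\rho\le0.0199$.

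These are worst-case statements, and they do not contradict the experiments. The oscillating example is large, and $\lambda_0$ is small. We do not treat replay or $\beta<1$, and for the hybrid method we address only boundedness.

## VI. Conclusion

Semi-gradient kernel Q-learning does not inherit the convergence of tabular Q-learning, even with exact representation and $\rho$-greedy sampling. Its guarantees depend on the smallest and largest action probabilities. Convergence on all problems requires the smallest to be at least $\gamma^2$, and boundedness requires the same of the largest. A guarantee beyond these thresholds must restrict the problem or change the algorithm.

## VII. Appendices

### Appendix A: Proof of Auxiliary Results

We first pass from the algorithm to a deterministic system, using the differential inclusion method of [10], [13], [14].

Fix a finite MDP and a matrix $G$ with columns $G_x$ indexed by pairs. The *type* of step $t$ is $\omega_t=(s_t,c_t,a_t,s_{t+1},a_t')$. For a type $\omega=(s,c,a,s',a')$, put
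$$U_\omega(Q)=[r(s,a,s')+\gamma Q(s',a')-Q(s,a)]\,[G_{(s,a)}-\theta(1-c)\gamma G_{(s',a')}].$$
For a disturbance level $\Delta>0$, consider sequences obeying
$$Q_{t+1}=Q_t+\alpha_t[U_{\omega_t}(Q_t)+d_t],\qquad|d_t|_\infty\le\Delta(1+|Q_t|_\infty).\tag{2}$$
We interpolate them linearly, placing $Q_t$ at time $\sum_{u<t}\alpha_u$.

A *fluid path* is a Lipschitz function that satisfies, for almost every $\tau$,
$$\dot Q=\sum_\omega\nu_\tau(\omega)U_\omega(Q)+d,\qquad|d|_\infty\le\Delta(1+|Q|_\infty).$$
Here $\nu=\nu_\tau$ is a probability on types, whose marginals we also denote by $\nu$, such that:

- **(F1)** On its support, $a'$ maximizes $Q(\tau)(s',\cdot)$. If $c=1$, then $a$ maximizes $Q(\tau)(s,\cdot)$.
- **(F2)** $\nu(s,c=0,a)=q\,\nu(s)$, and $\nu(s,c,a,s')=\nu(s,c,a)P(s'\mid s,a)$.
- **(F3)** The states $s$ and $s'$ have the same law.

Thus $\nu$ is stationary for a policy that gives every action probability at least $q$. That policy gives exactly $q$ to each non-maximizer and $p$ to a unique maximizer.

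**Lemma 1.** *Fix a compact set $Z$ and $T,\epsilon>0$. There is $\iota>0$ such that, with high probability, the following holds on all time windows of length $T$. Suppose a sequence obeys (2) on the window with the realized types, starts the window in $Z$, and has the actions recorded as greedy within $\iota$ of maximal. Then it stays within $\epsilon$ of a fluid path starting in $Z$.*

*Proof.* Let $\mathcal F_t$ be the history before coin $c_t$, and let
$$M_n(\omega)=\sum_{t<n}\alpha_t\big[\mathbf 1\{\omega_t=\omega\}-\mathbb P(\omega_t=\omega\mid\mathcal F_t)\big].$$
By Doob's inequality, $\sup_{n,\omega}|M_n(\omega)|\le(\sum_t\alpha_t^2)^{1/4}$ with high probability. Suppose the conclusion fails on this event along a sequence with $t_0\to\infty$ and $\iota\to0$.

By Gronwall's inequality, the offending interpolations are uniformly bounded and uniformly Lipschitz on their windows. The cumulative time spent in each type is $1$-Lipschitz. Pass to a uniformly convergent subsequence of all these functions, and let $\nu_\tau$ be the derivative of the limiting cumulative times. Each $U_\omega$ is continuous, so the integrated form of (2) and its disturbance bound pass to the limit.

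An action that is not maximal for the limit at time $\tau$ is eventually never recorded as greedy near $\tau$. This gives (F1). The conditional law of $\omega_t$ satisfies the linear identities (F2), and the martingales vanish in the limit, so $\nu$ satisfies them too. Summation by parts bounds $\sum\alpha_t[\mathbf 1\{s_{t+1}=s\}-\mathbf 1\{s_t=s\}]$ over any interval by $2\alpha_0$, which gives (F3). The limit is therefore a fluid path, a contradiction. ∎

Next we build the oscillator. For $\xi\in\mathbb R^3$, set
$$K=\begin{pmatrix}10&0&1\\0&5&2\\1&2&1\end{pmatrix},\qquad y=\begin{pmatrix}-1\\-30\\0\end{pmatrix}+K\xi,\qquad\phi=\begin{pmatrix}-y_1\\40\max(y_1,-1)-y_2\\-y_3\end{pmatrix}.\tag{3}$$
The leading minors of $K$ are $10,50,5$, so it is positive definite. Put $\zeta=1-10\xi_1$, so that $y_1=\xi_3-\zeta$. On the box
$$\Omega=\{|\xi_2|,|\xi_3|\le5/4,\ \ 3/4\le\zeta\le3/2\},$$
we have $|y_1|\le3$, $|y_3|\le4$ and $-39\le y_2\le-21$. Moreover, on $\Omega$,
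$$\begin{aligned}\xi_3\ge1&\ \Rightarrow\ y_1\ge-\tfrac12,\ \phi_2\ge1,&\qquad\xi_2\ge1&\ \Rightarrow\ \phi_3\le-\tfrac12,\\ \xi_3\le-1&\ \Rightarrow\ y_1\le-\tfrac74,\ \phi_2\le-1,&\qquad\xi_2\le-1&\ \Rightarrow\ \phi_3\ge\tfrac12.\end{aligned}\tag{4}$$

Let $\chi_i=\operatorname{sign}(\xi_i)(|\xi_i|-1)_+$ and $H=\chi_2^2+\chi_3^2$. Define a planar field $F=(F_2,F_3)$ by
$$F_2=\chi_3\big[1+(\tfrac1{32}-H)\chi_2\chi_3\big],\qquad F_3=-\chi_2.$$
On $\Omega$, define the rates $D_1=(\chi_3)_+$ and $D_i=F_i/\phi_i$ for $i=2,3$, with $D_i=0$ where $F_i=0$. By (4), they are continuous with values in $[0,1]$. Extend them to $\mathbb R^3$ by projecting onto $\Omega$. Finally, let
$$Z_0=\big\{\tfrac1{64}\le H\le\tfrac3{64},\ \ \operatorname{dist}(\zeta,[1,\tfrac54])\le\tfrac18\big\}.$$

**Lemma 2.** *There are $T,\epsilon_*>0$ and a compact set $Z_1\subset\operatorname{int}Z_0$ with the following property. Let $\xi:[0,T']\to\Omega$, with $T'\le T$, be a Lipschitz path that starts in $Z_0$ and satisfies*
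$$(\xi_2,\xi_3)'=F+(\eta_2,\eta_3),\qquad\zeta'=10D\,(\xi_3-\zeta)+\eta_1,\qquad\int|\eta|\le\epsilon_*.\tag{5}$$
*Here $D$ is any bounded measurable function of time with $D\ge D_1$, and with $D=0$ when $\xi_3\le1$. Then $\xi$ stays in the interior of $\Omega$. If $T'=T$, it ends in $Z_1$ and visits both $\{\xi_3>1\}$ and $\{\xi_3<-1\}$ during $[T/2,T]$.*

*Proof.* Along the unperturbed planar flow,
$$H'=2(\tfrac1{32}-H)\chi_2^2\chi_3^2,$$
so the annulus $\frac1{64}\le H\le\frac3{64}$ is invariant. On it $\xi_2F_3-\xi_3F_2<0$, so the angular speed is bounded away from zero. Choose $T$ so that every solution makes a full turn during $[T/2,T]$.

A full turn crosses the diagonal, where $\chi_2\chi_3\ne0$. Hence the time-$T$ image of the annulus is a compact subset of its interior. A full turn also crosses both halves of the $\xi_3$-axis, where $|\xi_3|\ge9/8$. Hence $\int_0^TD_1\ge2c_1$ for a uniform $c_1>0$.

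By Gronwall's inequality, the perturbed planar path is within $O(\epsilon_*)$ of the unperturbed one. For small $\epsilon_*$ it therefore has $H<1/16$ throughout. If $T'=T$, it also ends in a fixed compact subset of the open annulus, makes the stated visits, and has $\int_0^TD\ge c_1$.

Let $w=\operatorname{dist}(\zeta,[1,5/4])$. Whenever $D>0$ we have $\xi_3\in[1,5/4]$, so $w'\le-10Dw+|\eta_1|$. For small $\epsilon_*$, this gives $w\le\frac18+\epsilon_*<\frac14$ throughout, and $w(T)\le\frac18e^{-10c_1}+\epsilon_*<\frac18$. ∎

The constants in Lemma 2 do not depend on any upper bound for $D$. This allows us to choose the ladder length after them.

### Appendix B: Proof of Theorem 1

We use $0\le\alpha_t-\alpha_{t+1}\le\alpha_t^2$ and $\|Q_{t+1}-Q_t\|\le C\alpha_t(1+\|Q_t\|)$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

**Part (i).** Let $e_t=Q_t-Q^*$ and $u=e_t(x_t)$. Let $v_t$ and $v'$ be the values of $V_{Q_t}-V_{Q^*}$ at $s_t$ and $s_{t+1}$. Then $\delta_t$ equals $\gamma v'-u$ plus bounded noise with mean zero given $\mathcal F_t$ and $x_t$.

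Since $|v_t|\le\max_a|e_t(s_t,a)|$, we have $\mathbb E_tu^2\ge qv_t^2\ge\gamma^2v_t^2$. Also
$$2u(u-\gamma v')=u^2-\gamma^2v'^2+(u-\gamma v')^2,$$
and $\alpha_{t+1}v_{t+1}^2=\alpha_tv'^2+O(\alpha_t^2)(1+\|e_t\|^2)$. Expand $\|e_{t+1}\|^2$ and apply Jensen's inequality to $(u-\gamma v')^2$. The function $L_t=\|e_t\|^2-\gamma^2\alpha_tv_t^2$ then satisfies
$$\mathbb E_tL_{t+1}\le L_t-\alpha_t\mathbb E_t\big[(\mathscr BQ_t-Q_t)(x_t)^2\big]+\tfrac12\alpha_t\lambda\|Q^*\|^2+C\alpha_t^2(1+\|e_t\|^2).$$

By irreducibility and $q>0$, there is $N$ such that each pair is visited within $N$ steps with conditional probability bounded below. Over these steps, the residual changes by $O(\alpha_t)(1+\|e_t\|)$. Furthermore,
$$|\mathscr BQ_t-Q_t|_\infty\ge(1-\gamma)|e_t|_\infty\ge c\|e_t\|.$$
For large $t$ we have $\frac12\|e_t\|^2\le L_t\le\|e_t\|^2$. Summing over $N$ steps gives
$$\mathbb EL_{t+N}\le(1-c'\alpha_t)\mathbb EL_t+C\lambda\alpha_t+C\alpha_t^2.$$
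Since $\sum_k\alpha_{t+kN}=\infty$, part (i) follows.

**Part (ii).** Now let $u=Q_t(x_t)$, $v_t=V_{Q_t}(s_t)$, $v'=V_{Q_t}(s_{t+1})$ and $w=\gamma v'$. Put
$$\Gamma=(u-w)\big(u-\theta(1-c_t)w\big),\qquad k=(p-\theta q)/2.$$
We claim that $\mathbb E_t[\Gamma+kv'^2]\ge kv_t^2$.

If the selected maximizer is not executed, then $c_t=0$ and $\Gamma+kv'^2\ge0$. Indeed, for $\theta=1$ both terms are nonnegative, and for $\theta=0$ the sum is at least $u^2-uw+w^2/2$.

If it is executed, then $u=v_t$ and the next state is independent of the coin. This event contributes the expectation, over the next state, of
$$(v_t-w)(pv_t-\theta qw)+pkv'^2\ \ge\ kv_t^2+\tfrac12(p+\theta q)(v_t-w)^2,$$
where we used $pv'^2\ge w^2$. This proves the claim.

Expanding (1), the function $L_t=\|Q_t\|^2-2k\alpha_tv_t^2$ therefore satisfies
$$\mathbb E_tL_{t+1}\le L_t-2\lambda\alpha_t\|Q_t\|^2+C\alpha_t\|Q_t\|+C\alpha_t^2(1+\|Q_t\|^2).$$
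For large $t$, the right side is at most $(1-\lambda\alpha_t)L_t+C_\lambda\alpha_t$, and $L_t\ge\frac12\|Q_t\|^2$. Part (ii) follows. ∎

### Appendix C: Proof of Theorem 2

Take $T$ and $\epsilon_*$ from Lemma 2. Since $q<\gamma^2$, we can fix $n$ so large that $\sigma=\gamma^{n+1}/40$ satisfies
$$30\,Tq^n/\sigma^2\le\epsilon_*/2.\tag{6}$$
This is the only use of the hypothesis $q<\gamma^2$.

Let $\Sigma=\operatorname{diag}(1,\sigma,1)$. We identify $Y=\Sigma y$ with $\xi$ through (3), and regard the $D_i$ as functions of $Y$. On $\Omega$ we have $Y\in[-4,4]^3$. Put
$$\|Y\|_*^2=Y^\top(\Sigma K\Sigma)^{-1}Y,\qquad B_0=\max_\Omega\|Y\|_*,\qquad B=14B_0+10.$$
Both $B_0$ and $B$ are absolute constants, and $|Y_i|\le\sqrt{10}\,\|Y\|_*$.

We will choose a large integer $J$, and then a small $h>0$. Given $J$, fix $N$ with $4\gamma^N/(1-\gamma)\le J^{-3}$. Constants below may depend on $n,J,N$, but not on $h$.

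**Step 1: The MDP.** The actions are labeled $1,\dots,m$. Unspecified rewards are zero.

- *Hub $o$.* Every action stays at $o$ with probability $1-h$, and otherwise leads to the first test. Actions $a\ge2$ have reward $-B$.
- *Core states $1,2,3$.* Action $1$ leads from core $2$ to $\ell_1$, and from cores $1$ and $3$ to $o$. Actions $a\ge2$ lead to $o$ with reward $-B$.
- *Ladder $\ell_1,\dots,\ell_n$.* Action $1$ leads from $\ell_k$ to $\ell_{k+1}$, where $\ell_{n+1}$ is core $1$. Other actions lead to $o$ with reward $-\gamma^{n+1-k}b_k$, where $b_k=1+(k-1)/(2n)$.
- *Tests $(i,j)$, for $1\le i\le3$ and $1\le j\le J$, taken in order.* Let $w_j=-4+8j/J$. Action $1$ jumps to core $i$ with probability $J^{-2}$, and otherwise continues. Other actions have reward $\gamma J^{-2}w_j$ and continue. Continuing means passing through $N$ delay states, at which the action has no effect. The state records the number $n_i$ of tests $(i,\cdot)$ at which action $1$ has been executed.
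- *Dispatch.* After the last delay, set
$$\hat Y_i=-4+8\,\frac{n_i/J-q}{p-q}.$$
Every action leads to core $i$ with probability $\sigma^2D_i(\hat Y)/(3\Sigma_{ii}^2)\le1/3$, and to $o$ with the remaining probability.

We keep only reachable states, so the chain is irreducible. An excursion from $o$ visits each state at most once. Hence every fluid frequency satisfies
$$\nu(o)=1-O(h),\qquad ch\le\nu(s,a)\le h\quad(s\ne o).\tag{7}$$

**Step 2: The embedding.** Choose $\mathbf v_1,\mathbf v_2,\mathbf v_3\in\mathbb R^3$ with Gram matrix $\Sigma K\Sigma$. Place $o$ at the origin and core $i$ at $\sqrt h\,\mathbf v_i$. Call all other states *ordinary*, and place each at distance at least $R$ from every other state. Place the actions at $R,2R,\dots,mR$.

Let $G$ be the limit of the Gaussian Gram matrix as $R\to\infty$. It is the identity on ordinary pairs, and has one block on $\{o,1,2,3\}$ for each action. We study fluid paths for this $G$ with $\Delta=h^3$.

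Let $g_i=e^{-h|\mathbf v_i|^2/2}$, and define
$$Y^a_i=Q(i,a)-g_iQ(o,a),\qquad Y=Y^1.$$
As in flat limits of radial kernels [18], the kernel between cores $i$ and $j$, minus $g_ig_j$, equals $h(\Sigma K\Sigma)_{ij}+O(h^2)$. Write $\bar\delta=\mathscr BQ-Q$. For bounded $Q$, we obtain
$$\dot Y^a=h\,\Sigma K\Sigma\,\big(\nu(i,a)\bar\delta(i,a)\big)_{i\le3}+O(h^3).\tag{8}$$

Given $(Y^a)_a$, define a reference function $\bar Q$ as follows. At the hub, $\bar Q(o,a)$ is the reward of action $a$. At the cores, $\bar Q(i,a)=Y_i^a+g_i\bar Q(o,a)$. At ordinary pairs, $\bar Q=\mathscr B\bar Q$, by backward induction. The function $\bar Q$ is $1$-Lipschitz in $(Y^a)_a$. Put $z=|Q-\bar Q|_\infty$. Since $g_i\le1$, this maximum is attained at a hub or ordinary pair.

With $B_1=B+4/(1-\gamma)$, define the compact set
$$Z=\{Q:\ \xi\in Z_0,\ \ \|Y^a\|_*\le B_0\ (a\ge2),\ \ z\le B_1\}.$$
Use the slow time $\bar\tau=p\sigma^2h^2\tau/3$, and denote its derivative by a prime. We show that every fluid path from $Z$ lies in a fixed compact subset of $\operatorname{int}Z$ at $\bar\tau=T$.

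Steps 3–5 apply up to the first time that $\xi$ reaches $\partial\Omega$, some $\|Y^a\|_*$ reaches $2B_0$, or $z$ reaches $2B_1$. Their estimates show that this does not happen by time $T$.

**Step 3: The fast coordinates.** In this region, $\bar Q(i,a)\le7B_0-B/2=-5$ for $a\ge2$ and small $h$. So $V_{\bar Q}(i)=Y_i$, and action $1$ is maximal at each core by a margin of at least one. It follows that $|\bar Q|\le4/(1-\gamma)$ on ordinary pairs, and that
$$V_{\bar Q}(\ell_k)=\gamma^{n+1-k}\max(y_1,-b_k).\tag{9}$$

By (7) and (8), $\bar Q$ moves at speed $O(h^2)$. At a hub pair, both the residual of $\bar Q$ and the drift caused by core updates are $O(h)$, while $\nu(o,a)\ge q/2$. Therefore every hub or ordinary pair $x$ satisfies
$$\frac d{d\tau}(Q-\bar Q)(x)=\nu(x)\big[-(Q-\bar Q)(x)+\gamma P(V_Q-V_{\bar Q})(x)+O(h)\big].$$
The middle term has magnitude at most $\gamma z$. Applying this at a maximizing pair gives $\dot z\le-chz$ almost everywhere that $z\ge Ch$. Hence
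$$z\le\max\{B_1e^{-c\bar\tau/h},\,Ch\}.\tag{10}$$
In particular, $z=O(h)$ for $\bar\tau\ge\sqrt h$.

**Step 4: The visit frequencies.** Fix a time $\bar\tau\ge\sqrt h$ and the policy defined by $\nu$ at that time. At test $(i,j)$, for $a\ge2$, the choice of $N$ gives
$$\big|\bar Q(\cdot,1)-\bar Q(\cdot,a)-\gamma J^{-2}(Y_i-w_j)\big|\le2\gamma J^{-3}.$$
For each $i$, all but at most one $j$ satisfy $|Y_i-w_j|\ge4/J$. At these tests, for small $h$, action $1$ has probability $p$ if $w_j<Y_i$ and $q$ if $w_j>Y_i$, whatever the recorded counts.

If jumps are suppressed, these outcomes are independent, so $\mathbb E|\hat Y-Y|^2\le C_\rho/J$. A jump occurs with probability at most $3/J$. Let $P_i$ be the probability that an excursion visits core $i$, and let $\Pi$ be the probability of climbing from $\ell_1$ to core $1$. By uniform continuity of the $D_i$,
$$\frac{3\Sigma_{ii}^2}{\sigma^2}P_i=D_i(Y)+\mathbf 1\{i=1\}\frac{p\,\Pi}{\sigma^2}D_2(Y)+o_J(1).\tag{11}$$
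The error tends to zero as $J\to\infty$, uniformly over the region and over all $h$ small enough for that $J$.

If $\xi_3<-1$, then $y_1\le-7/4$ by (4). Since $b_1<\dots<b_n<3/2$, equation (9) shows that action $1$ is non-maximal at every rung, by a margin independent of $h$. Thus $\Pi=q^n$ in this case.

**Step 5: The slow coordinates.** For $\bar\tau\ge\sqrt h$, equations (9) and (10) give $\bar\delta(i,1)=\Sigma_{ii}\phi_i+O(h)$. Also $\nu(i,1)=phP_i(1+O(h))$. Substituting these and (11) into (8) yields
$$\xi_i'=\Big[D_i+\mathbf 1\{i=1\}\frac{p\,\Pi}{\sigma^2}D_2\Big]\phi_i+o_J(1)+O(h).$$
This has the form (5), with $D=D_1+p\Pi\sigma^{-2}D_2$ when $\xi_3>1$ and $D=0$ otherwise. The perturbation $\eta$ has three parts.

- The ladder term omitted from $D$ vanishes for $|\xi_3|\le1$, since $D_2=0$ there. For $\xi_3<-1$ it contributes at most $30q^n/\sigma^2$ to $|\zeta'|$. By (6), its integral is at most $\epsilon_*/2$.
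- The displayed errors have integral $o_J(1)+O(h)$.
- On $[0,\sqrt h]$ we take $D=D_1$. All slow derivatives are $O(1)$, so this interval contributes $O(\sqrt h)$.

Choose $J$ large and then $h$ small. Lemma 2 then applies.

For $a\ge2$ and $\bar\tau\ge\sqrt h$, we have $\bar\delta(i,a)=-Y_i^a+O(h)$. Equations (7) and (8) give
$$(\|Y^a\|_*^2)'\le-c\|Y^a\|_*^2+O(h).$$
The initial interval changes $Y^a$ by $O(\sqrt h)$. For small $h$, the norm $\|Y^a\|_*$ therefore stays below $2B_0$ and ends below $B_0$ by a fixed margin. Together with (10) and Lemma 2, this proves the claim made in Step 2.

**Step 6: The stochastic iterates.** Choose $Y^\circ$ corresponding to a point of $Z_0$. Let $\Phi(i)=Y_i^\circ$ at the cores and $\Phi=0$ elsewhere. Then the function $(s,a)\mapsto\Phi(s)$ belongs to $Z$.

The MDP of the theorem has the shaped rewards $r+\gamma\Phi(s')-\Phi(s)$. As in [15], adding $\Phi$ to its iterates preserves the greedy actions and turns its temporal differences into those of the MDP of Step 1. It also turns its optimal function into that of Step 1. We work with the shifted iterates, which start at $\Phi$.

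They obey (2), where $d_t$ collects the difference between the Gaussian Gram matrix and $G$, the term $-\lambda(Q_t-\Phi)$, and $\varepsilon_t/\alpha_t$. Choose $R$ large, $\lambda_0$ small and $t_0$ large, so that each uses at most a quarter of the allowed disturbance.

Apply Lemma 1 to consecutive windows of slow length $T$, with $\epsilon$ smaller than the margins above. With high probability, every window starts in $Z$, and the iterates stay within $\epsilon$ of one of the fluid paths just analyzed. In particular, they are bounded.

The hub equation gives $V_{Q^*}(o)=O(h)$. Hence action $1$ is uniquely optimal on the ladder, and the coordinate $Y_2$ of $Q^*$ is $O(h)$. Our fluid paths have $Y_2\le-21\sigma$, which proves (i).

In the second half of each window, Lemma 2 and (4) show that $Q(1,1)=y_1+O(h)$ takes a value at least $-\frac12-O(h)$ and a value at most $-\frac74+O(h)$. This proves (ii). At the latter time, action $1$ is non-maximal at $\ell_n$ by a fixed margin, which proves (iii). ∎

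### Appendix D: Proof of Theorem 3

We chain together copies of the expanding transition of [17], letting the greedy policy determine their frequencies.

Let $f_k=p^{-k/2}$ for $1\le k\le n$. Place a hub $o$ at zero, state $k$ at $\sqrt hf_k$, and the actions at $R,\dots,mR$. The hub moves to state $1$ with probability $h$ and otherwise stays. Action $1$ leads from $k<n$ to $k+1$. All remaining transitions lead to $o$.

As before, let $G$ be the limiting Gram matrix as $R\to\infty$, and let $\Delta=h^3$. Use the coordinates
$$u_a=Q(o,a),\qquad Y_k^a=Q(k,a)-e^{-hf_k^2/2}u_a.$$
Consider a fluid path for as long as it stays in a fixed bounded set and action $1$ is the unique maximizer along the chain. Then $\nu(k)=hp^{k-1}(1+O(h))$.

Steps other than $o\to o$ contribute $O(h)$ to $\dot u$. Put $v=\max_au_a$. For $\theta=0$, each $u_a$ relaxes toward $\gamma v$ at rate at least $q/2$, which contracts $|u|_\infty$. For $\theta=1$, the steps $o\to o$ contribute to $\langle u,\dot u\rangle$ at most
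$$-\tfrac q2\sum_a(u_a-\gamma v)^2\le-\tfrac q2(1-\gamma)^2|u|_\infty^2.$$
In both cases, $|u(\tau)|_\infty\le\sqrt m\,e^{-c\tau}|u(0)|_\infty+O(h)$.

Use the slow time $\bar\tau=h^2\tau$. The calculation leading to (8), with $ff^\top$ in place of $\Sigma K\Sigma$, gives
$$(Y^1)'=f\Lambda(Y^1),\qquad(Y^a)'=-f\Lambda_0(Y^a)\quad(a\ge2),\tag{12}$$
up to errors $O(|u|_\infty+h)$. Here $\Lambda_0(Y)=q\sum_kp^{k-1}f_kY_k$, and
$$\Lambda(Y)=\sum_{k<n}p^{k-1}(\gamma Y_{k+1}-Y_k)(pf_k-\theta q\gamma f_{k+1})-p^nf_nY_n-\theta\rho\gamma^2f_1Y_1.$$
The three terms come from advancing along the chain, leaving state $n$, and entering state $1$ on an exploratory step. In particular,
$$\Lambda(f)=(n-1)\Big(\frac\gamma{\sqrt p}-1\Big)\Big(1-\frac{\theta q\gamma}{p^{3/2}}\Big)-1-\frac{\theta\rho\gamma^2}p.$$
Under our hypotheses, we can fix $n$ so that $\Lambda(f)>0$.

The system (12) can be solved explicitly. Since $\Lambda_0(f)>0$, there is $C_1\ge1$ with $|Y^a(\bar\tau)|_\infty\le C_1|Y^a(0)|_\infty$ for $a\ge2$. Also
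$$Y^1(\bar\tau)=A(\bar\tau)f+Y^1(0)-f,\qquad A(\bar\tau)=1+\frac{\Lambda(Y^1(0))}{\Lambda(f)}\big(e^{\Lambda(f)\bar\tau}-1\big).$$

Let $Z$ be the set on which $|u|_\infty$, $|Y^1-f|_\infty$ and all $|Y^a|_\infty$ with $a\ge2$ are at most $\eta$. Choose $\eta$ so small that $\Lambda(Y^1)\ge\Lambda(f)/2$ on $Z$ and $(1+C_1+2\sqrt m)\eta<1/2$. Then choose $T$ so that $A(T)\ge4C_1$ for every start in $Z$.

By Gronwall's inequality, fluid paths from $Z$ follow (12) within $O(h)$ up to slow time $T$. Since $f_k\ge1$, action $1$ keeps a margin of at least $\frac12-O(h)$. So the provisional conditions on the path persist. For small $h$, the endpoint divided by $A(T)$ satisfies the inequalities defining $Z$ with $\eta/2$ in place of $\eta$.

Take $Q_0\in Z$, and choose $R,\lambda_0,t_0$ as in Appendix C. Because rewards vanish, dividing the iterates by a number at least one preserves (2) and the greedy actions. We may therefore apply Lemma 1 on each window, and divide by $A(T)$ at its end to return to $Z$. The cumulative scale grows by a factor of at least four per window, while the rescaled iterates stay bounded away from zero. Hence $\|Q_t\|\to\infty$ with high probability. ∎

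### Appendix E: Proof of Corollary 1

For the first claim, choose $m$ so large that $q<\gamma^2$. For the second, choose it so large that $p<\gamma^2$ and $\gamma q<p^{3/2}$. Take the corresponding finite example and fix $\lambda\in(0,\lambda_0]$.

Replace each state and action by a ball of small radius $r_0$. Rewards depend only on the balls, and the next state is uniform in the ball prescribed by the finite MDP. The types, recorded at the level of balls, still have conditional laws satisfying (F2).

Write $Q_t=Q_t^\parallel+Q_t^\perp$, where $Q_t^\parallel$ is the projection onto the span of the kernel sections at the centers. We start with $Q_0^\perp=0$. Every kernel section is within $\sqrt2\,r_0$ in norm of the section at its center.

Let $A\ge1$ be the current cumulative scale of Appendix D, or $A=1$ in the case of Appendix C. As long as $\|Q_t^\perp\|\le A$, the center values of $Q_t/A$ obey the finite recursion with an additional disturbance of $O(r_0)$. Their greedy actions are maximal up to $O(r_0)$. For small $r_0$, Lemma 1 and the window argument thus apply as before, and $|\delta_t|\le CA$. Projecting (1) gives
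$$\|Q_{t+1}^\perp\|\le(1-\alpha_t\lambda)\|Q_t^\perp\|+C\alpha_t(r_0A+\alpha_t)\le A$$
whenever $C(r_0+\alpha_0)\le\lambda$. Since $A$ never decreases, the bound on $Q_t^\perp$ holds for all $t$ by induction. The center values therefore oscillate or diverge as in the finite example. ∎
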